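# A PROOF OF THE CONVERGENCE OF THE EXTRAGRADIENT METHOD BY CARNOT'S TRIANGLE IDENTITY

Claude

*Autonomous unpublished manuscript*

We give a short geometric proof of Korpelevich's theorem on the convergence of the extragradient method.

The theorem [1] concerns a solvable convex-concave saddle point problem, or a solvable monotone variational inequality, on a closed convex set in Euclidean space. If the operator of the problem has Lipschitz constant $L$, the iterates converge to a solution for every step $0<\alpha<1/L$. For saddle points, $L$ is the joint constant of the two partial gradients, as in the proof in [1]. The printed hypothesis of [1] bounds them separately, and that reading gives here only $\alpha<1/(\sqrt2L)$ (see the Note).

The work lies in showing that each step brings the iterate nearer to every solution. The original proof and its textbook form [2] do this by a chain of estimates. The shortest proof known to us is Nemirovski's [3], as presented in [4]; see also [5]. All of these produce a mixed scalar product, which must then be estimated and absorbed.

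In the proof below no such product appears. A solution, the trial point and the new iterate form a triangle. Each side gives one comparison of squared distances, and the three comparisons add up to the required inequality. The cancellation is the one behind Carnot's theorem on concurrent perpendiculars to the sides of a triangle [6]. One of our two auxiliary points is the iterate of Tseng's method [7], and the concluding compactness argument is essentially that of [1]. Only the triangle argument is offered as new.

## 1. The Convergence Theorems and Their Proof

**1.** Let $Q\subset R^n$, $S\subset R^m$, and let $\varphi(x,y)$ be a differentiable function on $R^n\times R^m$. A point $[x^*,y^*]\in Q\times S$ is a saddle point if

$$\varphi(x^*,y)\le\varphi(x^*,y^*)\le\varphi(x,y^*),\qquad \forall x\in Q,\ \forall y\in S.$$

Write $u=[x,y]$, $\theta=Q\times S$ and $T(u)=[\varphi_x(x,y),-\varphi_y(x,y)]$. The assumptions are:

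a) $Q$ and $S$ are closed and convex;

b) $\varphi$ is convex in $x$ and concave in $y$, and $\|T(u)-T(v)\|\le L\|u-v\|$ for $u,v\in\theta$; (1)

c) the set $U^*$ of saddle points is nonempty.

With $P$ the projection onto $\theta$, the method is

$$\bar u^k=P(u^k-\alpha T(u^k)),\qquad u^{k+1}=P(u^k-\alpha T(\bar u^k)).\tag{1}$$

Since $u^1\in\theta$, we may suppose that $u^0\in\theta$. The only property of $P$ that we need is the usual one,

$$(P(a)-a,\ v-P(a))\ge0,\qquad\forall a,\ \forall v\in\theta.\tag{2}$$

**Theorem 1.** *Under assumptions a)–c), with $0<\alpha<1/L$, the sequence $\{u^k\}$ defined by (1) converges to a saddle point.*

**Proof.** For $u=[x,y]$ and $v=[x',y']$ in $\theta$, the tangent inequalities in $x$ and in $y$ add up to

$$(T(u),u-v)\ge\varphi(x,y')-\varphi(x',y).$$

The right side is nonnegative if $v$ is a saddle point. If it is nonpositive for all $v\in\theta$, then $u$ is a saddle point (take $x'=x$, then $y'=y$). Hence

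$$(T(u),u-p)\ge0,\qquad\forall u\in\theta,\ \forall p\in U^*;\tag{3}$$

$$\text{if }u\in\theta\text{ and }(T(u),v-u)\ge0\text{ for all }v\in\theta,\text{ then }u\in U^*.\tag{4}$$

Fix $k$ and $p\in U^*$. Write $u,\bar u,u^+$ for $u^k,\bar u^k,u^{k+1}$, and put

$$w=u-\alpha T(\bar u),\qquad t=\bar u+\alpha T(u)-\alpha T(\bar u).$$

Then $u-w=\alpha T(\bar u)$, $\ t-w=\bar u-(u-\alpha T(u))$ and $u^+=P(w)$. So (3), and (2) for each of the two projections, give

$$(u-w,\ \bar u-p)\ge0,\qquad(t-w,\ u^+-\bar u)\ge0,\qquad(u^+-w,\ p-u^+)\ge0.\tag{5}$$

The second factors are the sides of the triangle $p,\bar u,u^+$. For a side running from $a$ to $b$, the function $z\mapsto\|z-a\|^2-\|z-b\|^2$ is affine with gradient $2(b-a)$. Thus (5) says that the three functions of this kind do not decrease when $w$ is moved to $u$, $t$ and $u^+$ respectively:

$$\begin{aligned}
\|w-p\|^2-\|w-\bar u\|^2&\le\|u-p\|^2-\|u-\bar u\|^2,\\
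\|w-\bar u\|^2-\|w-u^+\|^2&\le\|t-\bar u\|^2-\|t-u^+\|^2,\\
\|w-u^+\|^2-\|w-p\|^2&\le0-\|u^+-p\|^2.
\end{aligned}\tag{6}$$

The left sides add up to zero. Since $\|t-\bar u\|\le\alpha L\|u-\bar u\|$ by b), we obtain

$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-(1-\alpha^2L^2)\|u^k-\bar u^k\|^2.\tag{7}$$

Consequently $\|u^k-p\|$ is nonincreasing and $u^k-\bar u^k\to0$. Along some subsequence, therefore, $u^k$ and $\bar u^k$ tend to a common limit $\hat u\in\theta$. By (2),

$$(\bar u^k-u^k+\alpha T(u^k),\ v-\bar u^k)\ge0,\qquad\forall v\in\theta.$$

In the limit $(T(\hat u),v-\hat u)\ge0$, so $\hat u\in U^*$ by (4). We may now take $p=\hat u$ in (7). The sequence $\|u^k-\hat u\|$ is nonincreasing and has a subsequence tending to zero, so $u^k\to\hat u$. ∎

**Observation.** Finite dimension was needed only to extract the subsequence. Inequality (7) and the relation $u^k-\bar u^k\to0$ hold in any real Hilbert space, as they do in [1].

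**2.** The same proof gives the general form of the result, Theorem 2 of [1]. A solution of the variational inequality for an operator $h$ on a set $\Omega\subset R^l$ is a point $p\in\Omega$ with $(h(p),v-p)\ge0$ for all $v\in\Omega$.

**Theorem 2.** *Suppose that:*

*a′) $\Omega$ is closed and convex;*

*b′) $(h(z)-h(v),z-v)\ge0$ and $\|h(z)-h(v)\|\le L\|z-v\|$ for $z,v\in\Omega$;*

*c′) the variational inequality has a solution.*

*Then for $0<\alpha<1/L$ the sequence defined by*

$$\bar z^k=P_\Omega(z^k-\alpha h(z^k)),\qquad z^{k+1}=P_\Omega(z^k-\alpha h(\bar z^k))$$

*converges to a solution.*

**Proof.** Take $T=h$, $\theta=\Omega$, and let $U^*$ be the set of solutions. Then (4) is the definition of a solution, and (3) holds because $(h(z),z-p)\ge(h(p),z-p)\ge0$. The function $\varphi$ entered the proof of Theorem 1 only through (3) and (4), so the rest of that proof applies unchanged. ∎

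## 2. What the Triangle Replaces in the Earlier Proofs

In the Euclidean case, the argument of [3, 4] first converts the two instances of (2) into the three-point inequalities

$$\begin{aligned}
2\alpha(T(u),\bar u-u^+)&\le\|u-u^+\|^2-\|\bar u-u^+\|^2-\|u-\bar u\|^2,\\
2\alpha(T(\bar u),u^+-p)&\le\|u-p\|^2-\|u^+-p\|^2-\|u-u^+\|^2.
\end{aligned}$$

Their sum is regrouped so that (3) can be applied, which leaves the term $2\alpha(T(u)-T(\bar u),u^+-\bar u)$. This term is bounded by the Cauchy–Schwarz inequality, the Lipschitz condition and $2ab\le a^2+b^2$, and is then cancelled against the negative squares. In [4] that bound is a separate lemma.

Our proof starts from the same three sign conditions and reaches the same inequality (7), which is Korpelevich's. The simplification is in the passage between them. All three conditions are handled by one remark about an affine function, and the terms cancel as they stand. There is no regrouping and no estimate of a scalar product. The Lipschitz condition is applied to a single distance, $\|t-\bar u\|$. What the earlier proofs give up in estimating the mixed term appears here as the square $\|t-u^+\|^2$, which is simply dropped.

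**Observation 1.** Suppose that equality holds throughout (5) and that the triangle is nondegenerate and lies in one plane with $u,t,w$. Then the perpendiculars from $u,t,u^+$ to its respective sides meet at $w$, and the right sides of (6) add up to zero. This is Carnot's relation [6]. That only a cycle of three points matters is known in another form: the analysis of the method extends from normal cones to 3-cyclically monotone operators [8, 9].

**Observation 2.** Without constraints, $t=w=u^+$, and only the first line of (6) has any content. For $\varphi=Lxy$ on $R\times R$ that line and the Lipschitz bound are equalities, and so is (7). At $\alpha=1/L$ the iterates therefore keep a constant distance from the only saddle point, so the range of steps cannot be enlarged.

## Note

1) Condition b) as printed in [1] gives each of $\varphi_x$, $\varphi_y$ the Lipschitz constant $L$. The proof there then takes $T$ to have the same constant (inequality (5) of [1]) and uses only that. We have adopted this meaning of $L$. The separate bounds give $T$ the constant $\sqrt2L$, so under the literal reading our proof, like that of [1], covers $\alpha<1/(\sqrt2L)$. We do not settle convergence for $1/(\sqrt2L)\le\alpha<1/L$ under that reading.

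No proof by decrease of the distance can cover all of that range. On $R^2\times R$ take

$$\varphi=\tfrac14\bigl(x_1^2+(3x_1+x_2)y\bigr).$$

Its only saddle point is the origin. Both partial gradients have Lipschitz constant at most $\sqrt{14}/4<1$, so $\alpha=1$ would be admissible. From $[24,-136,16]$ the trial point is $[0,-140,0]$, and the next iterate is $[24,-136,-19]$, which is farther from the origin. Thus the basic estimate (14) of [1] itself requires the joint constant. Theorem 2 is not affected.
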